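# Uniform approximation by neural networks without training: exact exponents for spline activation functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to factors $n^{o(1)}$, the best uniform error on a Hölder class of order $r>0$ on $[0,1]^d$, $d\ge2$, of single-hidden layer networks whose $n$ neurons are given by a formula. The activation function is a spline of order $m$, such as the Heaviside function ($m=1$), the ramp or the ReLU ($m=2$). The error is $n^{-\min(r/\kappa,m)}$. Here $\kappa=d+1/(2m)$ for random linear formulas, $\kappa=d+1/m$ for deterministic linear formulas, and $\kappa=2d-1+1/m$ when each neuron is computed from $n^{o(1)}$ samples by an arbitrary deterministic rule. As an application, we give a closed expression with $N^{2+o(1)}$ neurons, each using one data value, that approximately interpolates $N$ scattered data and satisfies a Jackson estimate for every nondecreasing sigmoidal function. For the Heaviside function and well-distributed nodes, the exponent 2 cannot be lowered.

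*Keywords:* Neural networks; Uniform approximation; Linear methods; Approximate interpolation; Radon transform

## 1. Introduction

Let $I=[0,1]^d$ and let $\|\cdot\|$ be the supremum norm on $I$. A single layer network of *width* $n$ is a function

$$\sum_{j=1}^n c_j\,\sigma(w_j\cdot x+b_j).$$

Its addends are the neurons, $w_j$ and $b_j$ are the inner weights, and $c_j$ are the outer weights. We say that $\sigma$ is a *spline of order* $m\ge1$ if

$$\sigma(t)=p(t)+\sum_i a_i\,(t-s_i)_+^{m-1}.$$

Here $p$ is a polynomial of degree less than $m$, the sum is finite and nonempty, the knots $s_i$ are distinct, and $a_i\neq0$. By $t_+^0$ we mean the Heaviside function $H=\mathbf 1_{[0,\infty)}$.

For $r>0$, let $W^r$ be the unit ball of the Hölder space of order $r$ on $I$. Thus the derivatives of order less than $r$ are bounded by 1, and those of order $\lceil r\rceil-1$ satisfy a Hölder condition with exponent $r+1-\lceil r\rceil$ and constant 1.

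Llanas and Sainz [14] asked whether the weights of a neural interpolant can be obtained without training. Their *ai-nets* interpolate with arbitrary precision for every nondecreasing sigmoidal function, and each outer weight uses at most two data values. In one variable, ai-nets also give uniform approximants. In several variables, an ai-net depends on a single linear form, so it cannot approximate a general function.

A *formula* $F$ assigns a network $Ff$ of width at most $n$ to each function $f$ of the Hölder space. Its *error* is $\sup_{f\in W^r}\|f-Ff\|$. We consider three ways of avoiding training.

- $F$ is *linear* if the inner weights are fixed and the outer weights are continuous linear functionals of $f$. This includes exact interpolation, least squares and ridge regression with any prescribed hidden layer.
- $F$ is *random* if it is a linear formula drawn from an arbitrary distribution that does not depend on $f$. Its error is $\sup_{f\in W^r}\mathbb E\|f-Ff\|$. This includes extreme learning machines [12] and least squares with random features [19].
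- $F$ is *$k$-local* if each triple $(c_j,w_j,b_j)$ is produced by its own deterministic procedure, which reads at most $k$ values of $f$. The procedure may be nonlinear and may choose its points adaptively. For fixed nodes, ai-nets are 2-local.

We denote the infima of the corresponding errors by $E_n^{\rm lin}$, $E_n^{\rm ran}$ and $E_{n,k}^{\rm loc}$.

The closest earlier results are the following.

- If all weights are trained, spline networks attain the uniform error $O(n^{-r/d})$ for $r<m+(d-1)/2$. This is optimal up to logarithms [15,20].
- In $L^2$, linear formulas attain the same order in this range. See DeVore, Oskolkov and Petrushev [8], Petrushev [18], and Liu, Mao and Xu [13].
- For smooth activations such as the logistic function, Mhaskar [16] attains this order by linear formulas in the uniform norm. Explicit constructions in Hilbert–Sobolev norms appear in [3].
- Barron [2] separates trained networks from linear methods on classes where every linear space performs badly. That approach does not apply to $W^r$, where classical linear methods have order $n^{-r/d}$.
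- Operators with sample values as coefficients go back to [4]. Their multivariate versions [1,7] use products of univariate functions, so they are not networks in the above sense. Chui, Li and Mhaskar [5,6] proved limitations of one hidden layer for a different notion of localization.

This leaves a basic question.

**Problem I.** *In several variables, how much uniform accuracy is lost by giving up training?*

We solve it for all $d\ge2$, all $r>0$ and all splines of order $m$. The best error is $n^{-\min(r/\kappa,m)+o(1)}$, with $\kappa$ as follows.

| Formula | $\kappa$ | ReLU, $d=2$, $r=1$ |
|---|---|---|
| random | $\kappa_{\rm ran}=d+\frac1{2m}$ | $n^{-4/9}$ |
| linear | $\kappa_{\rm lin}=d+\frac1m$ | $n^{-2/5}$ |
| $k$-local, $k=n^{o(1)}$ | $\kappa_{\rm loc}=2d-1+\frac1m$ | $n^{-2/7}$ |

In the example of the last column, training gives $n^{-1/2}$. In particular, the agreement between linear and trained networks in $L^2$ fails in the uniform norm by a power of $n$.

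The second question concerns the ai-nets themselves.

**Problem II.** *How many neurons does a local formula need, if it must approximately interpolate $N$ multidimensional data and satisfy a Jackson estimate for every nondecreasing sigmoidal function?*

For well-distributed nodes the answer is $N^{2+o(1)}$ in every dimension $d\ge2$.

Section 2 constructs the formulas. Section 3 proves our main tool, an inequality showing that a wave carried by few neurons must continue far along its plane. Section 4 derives the three lower bounds from it and solves Problem I. Section 5 solves Problem II. Section 6 states what remains open.

## 2. Construction of linear neural approximants

From now on $d\ge2$. We write $x=(x_1,x')$, $t_u(x)=x_1+u\cdot x'$ for $u\in\mathbb R^{d-1}$, and $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$. The letter $M$ denotes an arbitrarily large exponent. Positive constants $c,C$ may depend on $d,r,\sigma,M$, on a small parameter $\delta$, and on the order of any derivative being estimated.

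As in [8,18], we combine a set of directions with univariate splines. The directions have equally spaced slopes, as in linogram tomography [9].

Let $S$ be the cardinal B-spline of order $m$:

$$S(t)=\frac1{(m-1)!}\sum_{j=0}^m(-1)^j\binom mj(t-j)_+^{m-1},\qquad \hat S(\omega)=\Big(\frac{1-e^{-i\omega}}{i\omega}\Big)^m .$$

On a bounded interval, $S$ is a multiple of $\sum_j(-1)^j\binom mj\sigma(s_1+\varrho(t-j))$ when $\varrho>0$ is small. So each B-spline costs $m+1$ neurons.

For $0<|\omega|\le1$ define $W_\omega$ by

$$\hat S(\omega)^{-1}\sum_{l\in\mathbb Z}e^{i\omega l}S(t-l)=e^{i\omega t}\,(1+W_\omega(t)).\tag1$$

This function is 1-periodic with mean zero, and its $q$th Fourier coefficient, $q\ne0$, is $(\omega/(\omega+2\pi q))^m$. For $m\ge2$ the moduli of these coefficients have sum at most $C|\omega|^m$. For $m=1$ we have $W_\omega(t)=e^{-i\omega t}/\hat S(\omega)-1$ on $[0,1)$, so its supremum and its variation over a period are at most $C|\omega|$.

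Fix $\delta>0$. Let $\varepsilon>0$ be small, $L=\varepsilon^{-\delta}$ and $I^*=[-1,2]^d$.

**Lemma 1.** *Fix a real, even, smooth function $a$ with compact support in $\{0<|\xi_1|\le2,\ |\xi'|_\infty\le2|\xi_1|\}$. Let $\varepsilon\le\lambda\le\varepsilon^{-C}$ and $2\le K\le\varepsilon^{-C}$, and put*

$$P=\lceil L(1+\lambda)\rceil,\qquad \mu=K\lambda,\qquad \mathcal U=P^{-1}\mathbb Z^{d-1}\cap[-2,2]^{d-1}.$$

*There are bounded real functions $\chi_u$, vanishing outside $[-L/\lambda,L/\lambda]$, with the following property. Let $g$ be continuous and supported in $I^*$, with $|g|\le1$. Define $g_\lambda$ by $\hat g_\lambda(\xi)=a(\xi/\lambda)\hat g(\xi)$, and for shifts $\vartheta_u\in[0,1]$ put*

$$G(x)=\sum_{u\in\mathcal U}\sum_{l\in\mathbb Z}\Big(\int g(y)\,\chi_u\Big(\frac{l+\vartheta_u}{\mu}-t_u(y)\Big)dy\Big)\,S(\mu t_u(x)-\vartheta_u-l).\tag2$$

*(a) If all $\vartheta_u=0$, then $\sup_{I^*}|G-g_\lambda|\le CL\lambda K^{-m}$.*

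*(b) If the $\vartheta_u$ are independent and uniform, then $\mathbb E\sup_{I^*}|G-g_\lambda|\le CL\lambda^{1/2}K^{-m}$.*

**Proof.** Both bounds exceed a fixed power of $\varepsilon$, so errors $O(\varepsilon^M)$ can be ignored. Define

$$\beta_u(\tau)=(2\pi)^{-d}P^{1-d}|\tau|^{d-1}a(\tau/\lambda,\tau u/\lambda),\qquad \gamma_u(\tau)=\beta_u(\tau)\,\hat g(\tau,\tau u),$$

$$g^\sharp(x)=\sum_u\int\gamma_u(\tau)e^{i\tau t_u(x)}d\tau .$$

Only frequencies $c\lambda\le|\tau|\le2\lambda$ occur. The functions $a_\tau(v)=\int a(\tau/\lambda,\tau u/\lambda)e^{iu\cdot v}du$ decay rapidly, uniformly in $\tau$ and $\lambda$. Poisson summation gives

$$\sum_u\gamma_u(\tau)e^{iu\cdot v}=\frac{|\tau|^{d-1}}{(2\pi)^{d}}\int g(y)e^{-i\tau y_1}\sum_{p\in\mathbb Z^{d-1}}a_\tau(v-\tau y'-2\pi Pp)\,dy.\tag3$$

The cubes $\tau[-1,2]^{d-1}+2\pi Pp$ are disjoint. Hence

$$\Big|\sum_u\gamma_u(\tau)e^{iu\cdot v}\Big|\le C\int|a_\tau|\le C\qquad\text{for all }v\in\mathbb R^{d-1}.\tag4$$

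Now take $v=\tau x'$ in (3), multiply by $e^{i\tau x_1}$ and integrate in $\tau$. The term $p=0$ gives $g_\lambda(x)$. For $x\in I^*$ the other terms contribute $O(\lambda^dP^{-M})$. So $g^\sharp-g_\lambda$ can be ignored on $I^*$.

First use in (2) the untruncated kernels

$$\chi_u(s)=\int\beta_u(\tau)\hat S(\tau/\mu)^{-1}e^{i\tau s}d\tau .$$

They are real and bounded by $CP^{1-d}\lambda^d(1+\lambda|s|)^{-M}$. Cutting them off at $|s|=L/\lambda$ changes $G$ by $O(\lambda^dL^{-M})$, which can be ignored. Before the cutoff, (1) gives $G=g^\sharp+\sum_ue_u$, where

$$e_u(x)=\int\gamma_u(\tau)\,e^{i\tau t_u(x)}\,W_{\tau/\mu}(\mu t_u(x)-\vartheta_u)\,d\tau .$$

(a) If $m\ge2$, expand $W_{\tau/\mu}$ in its Fourier series and apply (4) with $v=(\tau+2\pi q\mu)x'$. This gives $|\sum_ue_u|\le C\lambda K^{-m}$.

Let $m=1$. The hyperplanes $\mu t_u(x)\in\mathbb Z$ divide $\mathbb R^d$ into open cells of diameter at most $C/\mu$. The function $G$ is constant on each cell and right-continuous in $x_1$. By (4) we have $|g^\sharp|\le C\lambda$ on $\mathbb R^d$, and Bernstein's inequality gives $|\nabla g^\sharp|\le C\lambda^2$. Thus $g^\sharp$ varies by at most $C\lambda/K$ on a cell. It is therefore enough to bound $\sum_u e_u$ at one point of each cell.

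In the variables $(\mu x_1,\mu x'/P)$, the forms $\mu t_u$ have integer coefficients bounded by $2P$. By Cramer's rule, the barycenter of $d+1$ affinely independent vertices of a cell has coordinates with a common denominator $q_0\le CP^{d(d+1)}$. At this point all the numbers $\mu t_u$ lie in $q_0^{-1}\mathbb Z$.

On that grid, $W_{\tau/\mu}$ agrees with its discrete Fourier sum over $|q|\le q_0/2$. Summation by parts bounds the coefficients by $C/(K(1+|q|))$. Now (4) gives $|\sum_ue_u|\le C\lambda K^{-1}\log P$, which proves (a).

(b) The $e_u(x)$ are independent, have mean zero, and satisfy $|e_u|\le b_u:=CK^{-m}\int|\gamma_u|$. Apply Parseval's identity for Fourier series in $y'$, with period $2\pi P/|\tau|$, and then Plancherel's identity in $y_1$. We get

$$\sum_u\int|\gamma_u|^2d\tau\le C(\lambda/P)^{d-1}\int|g|^2\le C .$$

By the Cauchy–Schwarz inequality, $\sum_ub_u^2\le C\lambda K^{-2m}$.

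By symmetrization, it suffices to bound $\mathbb E\sup_{I^*}|\sum_u\pm(e_u-e_u')|$, where $e'_u$ is an independent copy and the signs are independent. Fix the shifts. Each $e_u-e_u'$ is a difference of two splines in $t_u$. If $m=1$, the vector of these differences takes at most $\varepsilon^{-C}$ values on $I^*$. If $m\ge2$, its Lipschitz constant is at most $\varepsilon^{-C}$.

In both cases the supremum can be restricted to $\varepsilon^{-C}$ points, with a larger $C$, at a cost of at most $\lambda^{1/2}K^{-m}$. Hoeffding's inequality and a union bound give $C(\lambda\log(1/\varepsilon))^{1/2}K^{-m}$. □

A *sampling formula* is a linear formula whose outer weights are finite linear combinations of values of $f$. Its *length* is the total number of terms in these combinations. By assigning one neuron to each term, a sampling formula of length $\ell$ becomes a 1-local formula of width $\ell$.

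**Theorem 1.** *Let $\sigma$ be a spline of order $m$, and let $r,\delta>0$. Put $n(\kappa)=\varepsilon^{-\max(\kappa/r,1/m)-\delta}$. For all sufficiently small $\varepsilon$ there exist*

1. *a sampling formula with error at most $C\varepsilon$, width at most $n(\kappa_{\rm lin})$ and length at most $n(\kappa_{\rm loc})$;*
2. *a random formula with error at most $C\varepsilon$ and width at most $n(\kappa_{\rm ran})$.*

**Proof.** Take a smooth $\varphi\ge0$ supported in $[-1,1]^d$ whose integer translates sum to 1. Put $\varphi_{j,\nu}(x)=\varphi(2^jx-\nu)$ for $\nu\in\{0,\dots,2^j\}^d$.

Choose a cube in $I$ with side $2^{-j}$ and vertex $2^{-j}\nu$, and place in it a scaled copy of a fixed unisolvent set. Let $p_{j,\nu}$ be the polynomial of degree at most $\lceil r\rceil-1$ that interpolates $f\in W^r$ there. Define

$$g_0=\sum_\nu\varphi_{0,\nu}\,p_{0,\nu},\qquad g_j=\sum_{\nu,\nu'}\varphi_{j,\nu}\,\varphi_{j-1,\nu'}\,(p_{j,\nu}-p_{j-1,\nu'})\quad(j\ge1).$$

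Let $J$ be the least integer with $2^{-Jr}\le\varepsilon$. Telescoping and Taylor's formula give

$$\Big\|f-\sum_{j\le J}g_j\Big\|\le C\varepsilon,\qquad |\partial^\gamma g_j|\le C2^{j(|\gamma|-r)}.$$

Moreover, $g_j$ is a sum of $O(2^{jd})$ terms. Each is a value of $f$ times a fixed function supported in a cube of side $2^{1-j}$ in $I^*$.

Choose a partition $1=\sum_{i=1}^d\sum_{\lambda\in2^{\mathbb Z}}a_i(\xi/\lambda)$ for $\xi\ne0$, where $a_i$ is as in Lemma 1 after exchanging coordinates 1 and $i$. Split each $g_j$ accordingly. A piece is bounded both by $C2^{-jr}\lambda^d$ and by $C2^{-jr}(2^j/\lambda)^M$. So the pieces with $\lambda<\varepsilon$ or $\lambda>L2^j$ contribute $O(\varepsilon)$ in all.

There remain $O(\log^2(1/\varepsilon))$ pieces. Let $\alpha=1$ in case 1 and $\alpha=1/2$ in case 2. Replace each piece by (2), using

$$K=K_j=2\big(L^3\,2^{j(\alpha-r)}/\varepsilon\big)^{1/m}.$$

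By Lemma 1, its error or expected error on $I^*$ is at most $C2^{-jr}L(L2^j)^\alpha K_j^{-m}\le C\varepsilon/L$. The total error is $O(\varepsilon)$.

The sum (2) has at most $CP^{d-1}K(\lambda+L)$ nonzero coefficient functionals. So the width is at most

$$L^{2d+4}\,\varepsilon^{-1/m}\max_{0\le j\le J}2^{j(d+(\alpha-r)/m)}\le CL^{2d+4}\max\big(\varepsilon^{-1/m},\ \varepsilon^{-(d+\alpha/m)/r}\big).$$

A function supported in a cube of side $2^{1-j}$ enters at most $CP^{d-1}KL$ coefficients of (2), because $\lambda\le L2^j$. Since $g_j$ has $O(2^{jd})$ terms, the length obeys the same bound with $d+\alpha/m$ replaced by $2d-1+\alpha/m$. Replacing $\delta$ by $\delta/(2d+5)$ finishes the proof. □

## 3. Continuation of waves in spline networks

Let $\mathcal H$ be a finite set of hyperplanes. Denote by $\Sigma(\mathcal H)$ the span of the polynomials of degree less than $m$ and the functions $(w\cdot x-b)_+^{m-1}$ with $\{w\cdot x=b\}\in\mathcal H$. A network of width $n$ agrees almost everywhere with an element of such a space, with $|\mathcal H|\le Cn$.

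For a rapidly decreasing $\Theta$ orthogonal to the polynomials of degree less than $m$, put

$$T\Theta(w,b)=\frac1{(m-1)!}\int\Theta(x)\,(w\cdot x-b)_+^{m-1}dx .$$

Then $T\Theta(-w,-b)=(-1)^mT\Theta(w,b)$. For unit vectors $\theta$, the function $(-\partial_b)^mT\Theta(\theta,b)$ is the Radon transform of $\Theta$. If $T\Theta$ vanishes on $\mathcal H$, then $\Theta$ is orthogonal to $\Sigma(\mathcal H)$.

Fix $0<\delta<1/(10d)$. Let $R$ be large, let $B_R$ be the closed ball of radius $R$ about the origin, and put

$$D=R^\delta,\qquad \rho=R/D^2 .$$

A smooth function depending on $R$ is *negligible* if each of its derivatives is $O(R^{-M}(1+|x|)^{-M})$ for every $M$. On $S^{d-1}\times\mathbb R$ we use $|b|$ in place of $|x|$.

We need the Helgason–Ludwig range theorem.

**Lemma 2** (Natterer [17, Theorem II.4.2]). *Let $g$ be smooth on $S^{d-1}\times\mathbb R$, with $g(-\theta,-b)=g(\theta,b)$ and $g=0$ for $|b|\ge1$. Suppose that, for every $j\ge0$, $\int b^jg(\theta,b)\,db$ is the restriction of a homogeneous polynomial of degree $j$. Then $g$ is the Radon transform of a smooth function supported in $B_1$.*

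By Fourier inversion, this function is bounded by $C\sup_\theta\|g(\theta,\cdot)\|_{C^{d+1}}$.

The next lemma turns approximate orthogonality into exact orthogonality. It is the reason why we need no bounds on the weights.

**Lemma 3.** *Let $|\mathcal H|\le R^{3d}$. Let $V$ be negligible on $S^{d-1}\times\mathbb R$ and supported in $|b|\le R/2$, with $V(-\theta,-b)=(-1)^mV(\theta,b)$. Then there is a continuous $\Xi$, supported in $B_R$ and orthogonal to the polynomials of degree less than $m$, such that*

$$T\Xi=V\ \text{ on }\mathcal H,\qquad \sup|\Xi|=O(R^{-M})\ \text{ for every }M.$$

**Proof.** Dilate $B_R$ to $B_1$, which costs only fixed powers of $R$ in each estimate. Expand $V=\sum_YY(\theta)v_Y(b)$ in an orthonormal basis of spherical harmonics. If $Y$ has degree $l$, then $v_Y$ has parity $(-1)^{l+m}$ and

$$\|v_Y\|_{C^{m+d+1}}\le C\,(R(l+1))^{-M}.\tag5$$

Choose an even smooth $\zeta$ with $0\le\zeta\le1$ and compact support in $(-1,1)$. We require that it vanish at the distances from the origin to the hyperplanes of $\mathcal H$, and equal 1 on $[-1,1]$ outside a set of measure $(l+1)^{-2}$. We can arrange that $|\zeta^{(j)}|\le C(R^{3d}(l+1)^2)^j$.

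A polynomial $p$ of degree at most $l$ satisfies $\max_{[-1,1]}|p|^2\le\frac12(l+1)^2\int_{-1}^1|p|^2$. Hence $\int\zeta|p|^2\ge\frac12\int_{-1}^1|p|^2$. There is therefore a unique polynomial $q$ of degree at most $l$ such that $\tilde v=v_Y-\zeta q$ is orthogonal to all these $p$. It has the parity of $v_Y$, and $\|q\|_{L^2[-1,1]}\le2\|v_Y\|_{L^2}$.

Consider $g=Y\,(-\partial_b)^m\tilde v$. Its $j$th moment vanishes if $j\le l$ or if $j-l$ is odd. Otherwise it is a multiple of $|\theta|^{j-l}Y(\theta)$. By Lemma 2, $g$ is the Radon transform of a function $\Xi_Y$ supported in $B_1$.

The moments of $\Xi_Y$ of order less than $m$ vanish. Also $T\Xi_Y=Y\tilde v$, which equals $Yv_Y$ on $\mathcal H$. Markov's inequality for $q$ gives

$$\sup|\Xi_Y|\le C(R(l+1))^{C_0}\,\|v_Y\|_{C^{m+d+1}},$$

where $C_0$ depends only on $d$ and $m$. By (5), $\Xi=\sum_Y\Xi_Y$ has the required properties. □

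We call $\psi$ *admissible* if $\hat\psi$ is smooth, is supported in $\{1/2\le|\xi_1|\le2,\ |\xi'|\le|\xi_1|\}$, and has derivatives bounded independently of $R$. For any function we write $\psi^\rho(x)=\psi(x_1,x'/\rho)$.

For admissible $\psi$, the function $\psi^\rho$ is a wave concentrated on a plate of thickness 1 and radius $\rho$. It is negligible on the distant ring

$$\Omega=\{x:\ |x_1|\le8D,\ \ D\rho/2\le|x'|\le4D\rho\}.$$

A hyperplane is *aligned* with the plate if it has an equation $x_1+u\cdot x'/\rho=b$ with $|u|\le1$ and $|b|\le D$.

**Theorem 2.** *Let $\psi$ be admissible and $|\mathcal H|\le R^{3d}$. Suppose that at most $K$ hyperplanes of $\mathcal H$ are aligned, where $1\le K\le R^{3d}$. Then, for all large $R$, every $G\in\Sigma(\mathcal H)$ and every $M$,*

$$\Big|\int_{B_R}G\,\psi^\rho\Big|\le CK^m\log R\int_\Omega|G|+CR^{-M}\int_{B_R}|G|.\tag6$$

**Proof.** We multiply $T\psi$ by an oscillating function that equals 1 on the aligned hyperplanes. These hyperplanes do not detect the change, but the wave moves to $\Omega$. The multiplier plays the role of the annihilating polynomial in Prony's method.

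*Step 1: the multiplier.* The substitution $\xi=\tau(1,u)$ gives

$$\psi(y)=\iint\beta(u,\tau)\,|\tau|^{d-1}(-i\tau)^m e^{i\tau t_u(y)}\,du\,d\tau.\tag7$$

Here $\beta$ has bounded derivatives and is supported in $|u|\le1$, $1/2\le|\tau|\le2$. For every function of the form (7) with $\beta\in C_c^\infty(\{\tau\ne0\})$, all moments vanish, and the Fourier slice theorem gives

$$T\psi((1,u),b)=(2\pi)^{d-1}\int\beta(u,\tau)e^{i\tau b}d\tau,\qquad T\psi((0,w'),b)=0.\tag8$$

Let $z\in\mathbb R^{d-1}$ with $D\le|z|\le2D$. The aligned hyperplanes give at most $K$ points $b-u\cdot z$ modulo $\pi/4$. The set of points at distance at least $1/(10K)$ from all of them has density at least $1/2$. Mollify its indicator at scale $1/(20K)$, normalize the mean to 1, and subtract the result from 1.

We obtain a function $P_z$, depending continuously on $z$, with

$$P_z(t)=\sum_{\omega\in8\mathbb Z\setminus\{0\}}p_\omega e^{i\omega t},\qquad |P_z^{(j)}|\le CK^j,$$

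and $P_z(b-u\cdot z)=1$ for every aligned hyperplane of $\mathcal H$.

Let $\Psi_{z,\omega}$ be given by (7) with $\beta(u,\tau)$ replaced by $\beta(u,\tau-\omega)e^{-i\omega u\cdot z}$. Explicitly,

$$\Psi_{z,\omega}(y)=(-i)^m\iint\beta(u,\tau)\,|\tau+\omega|^{d-1}(\tau+\omega)^m\,e^{i(\tau+\omega)t_u(y)-i\omega u\cdot z}\,du\,d\tau.\tag9$$

The series $\Psi_z=\sum p_\omega\Psi_{z,\omega}$ converges in the Schwartz space. Let $\Psi=\mathbb E_z\Psi_z$ be its average over $D\le|z|\le2D$. By (8),

$$T(\psi-\Psi)((1,u),b)=T\psi((1,u),b)\;\mathbb E_z\big(1-P_z(b-u\cdot z)\big).\tag{10}$$

*Step 2: the location of $\Psi$.* The gradient in $u$ of the phase in (9) is $(\tau+\omega)y'-\omega z$. Since $|\tau|\le|\omega|/4$, its length is at least $c(D+|y'|)$ when $|y'|\le D/2$ or $|y'|\ge4D$. The derivative of the phase in $\tau$ is $t_u(y)$, whose modulus is at least $|y_1|/2$ when $|y_1|\ge2|y'|$.

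Integrate by parts in $\tau$ if $|y_1|\ge\max(8D,2|y'|)$, and in $u$ otherwise. Outside the set $\{|y_1|\le8D,\ D/2\le|y'|\le4D\}$ we get

$$|\partial^\gamma\Psi_{z,\omega}(y)|\le C|\omega|^{d-1+m+|\gamma|}(D+|y|)^{-M}.$$

Also $\sum|p_\omega||\omega|^j\le CK^{j+1}$. As $K\le R^{3d}$ and $M$ is arbitrary, $\Psi^\rho$ is negligible outside $\Omega$.

*Step 3: the size of $\Psi$.* Put $\tilde P_z(t)=\sum({\rm sgn}\,\omega)^{d-1}p_\omega e^{i\omega t}$. Up to a constant factor, this is $P_z$ or its conjugate function. Splitting the conjugate function integral at distance $1/K$ gives

$$|\tilde P_z^{(j)}|\le CK^{\max(j,0)}\log R,\tag{11}$$

where negative $j$ denotes periodic antiderivatives of mean zero.

The numbers $\tau+\omega$ and $\omega$ have the same sign. Summing (9), we see that $\Psi_z(y)$ is a fixed linear combination of the integrals

$$\iint\beta(u,\tau)\,\tau^{d-1+m-j}\,e^{i\tau t_u(y)}\,\tilde P_z^{(j)}\big(y_1+u\cdot(y'-z)\big)\,du\,d\tau,\qquad0\le j\le d-1+m .$$

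Let $|y'|\le4D$. We bound each integral in two ways: directly by (11), and after $d$ integrations by parts in $u$ along $y'-z$. Each integration lowers $j$ by one and costs a factor $CD/|y'-z|$. Hence

$$|\Psi_z(y)|\le CK^{d-1+m}\log R\;\min\Big(1,\Big(\frac{D}{K|y'-z|}\Big)^{d}\Big).$$

The minimum has integral $C(D/K)^{d-1}$ over $z\in\mathbb R^{d-1}$, and we average over a set of measure $cD^{d-1}$. Therefore

$$|\Psi^\rho|\le CK^m\log R\quad\text{on }\Omega.\tag{12}$$

*Step 4: passage to the ball.* Let $\Theta=\psi^\rho-\Psi^\rho$, and regard $T\Theta$ as a function on $S^{d-1}\times\mathbb R$. It vanishes unless $|\theta'|\le|\theta_1|/\rho$. By (10), it vanishes on every hyperplane of $\mathcal H$ with $|b|\le D/2$.

It is also negligible for $|b|\ge D/4$. Indeed, $T\psi$ decays rapidly in $b$, while each differentiation of (10) in $(\theta,b)$ costs a fixed power of $R(1+|b|)$.

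By Step 2, $\Theta$ is negligible outside $B_{R/4}$. Let $\zeta_0\ge0$ be a smooth cutoff at scale $R$, equal to 1 on $B_{R/4}$ and supported in $B_{R/2}$. Put $\Theta_0=\zeta_0(\Theta-q)$, where the polynomial $q$ of degree less than $m$ makes the moments of $\Theta_0$ of order less than $m$ vanish. Since the moments of $\Theta$ vanish, $\Theta-\Theta_0$ is negligible.

Let $\zeta_1(b)$ be an even smooth cutoff at scale $D$, equal to 1 for $|b|\le D/4$ and to 0 for $|b|\ge D/2$. The function

$$V=\zeta_1T\Theta-T\Theta_0=T(\Theta-\Theta_0)-(1-\zeta_1)T\Theta$$

satisfies the hypotheses of Lemma 3. For the resulting $\Xi$ we have $T(\Theta_0+\Xi)=\zeta_1T\Theta=0$ on $\mathcal H$. Thus $\int_{B_R}G\,(\Theta_0+\Xi)=0$, and so

$$\Big|\int_{B_R}G\,(\psi^\rho-\Psi^\rho)\Big|\le CR^{-M}\int_{B_R}|G| .$$

Together with Step 2 and (12), this gives (6). □

## 4. Exact exponents of uniform approximation

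In this section $\sigma$ is a spline of order $m$, and $\delta,D,\rho$ are as in Section 3. We identify $I$ with $I_R=[-2R,2R]^d$ by an affine map. Suppose that a formula has error at most $\eta R^{-r}$. After rescaling its input and output, we obtain a formula of the same type and width with

$$\mathbb E\sup_{I_R}|f-Ff|\le C\eta\qquad\text{whenever }\ |\partial^\gamma f|\le1\ \text{ for }|\gamma|\le\lceil r\rceil.\tag{13}$$

The expectation is omitted for deterministic formulas.

The next proof uses almost disjoint plates whose continuations meet. This idea comes from Fefferman's work on the ball multiplier [10].

**Lemma 4.** *There is $\eta>0$ such that, for large $R$, a linear formula with error at most $\eta R^{-r}$ has width $n\ge R^{\kappa_{\rm lin}-5d\delta}$. A random formula with this error has width $n\ge R^{\kappa_{\rm ran}-5d\delta}$.*

**Proof.** We may assume that $n\le R^{2d}$. Fix a real admissible $\psi\ne0$. Choose $a\in B_R$ and a rotation $O$ uniformly, independently of each other and of $F$. Put

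$$f(y)=\psi^\rho(O(y-a)),\qquad G(v)=Ff(a+O^{-1}v).$$

A fixed hyperplane is aligned with this plate with probability at most $C\rho^{1-d}D/R$. Hence, with probability at least $3/4$, the number of aligned hyperplanes of $G$ is at most

$$K=1+CnD^{2d-1}R^{-d}.$$

By (13), with probability at least $3/4$ we also have $|G-\psi^\rho|\le C\eta$ on $B_R$. If $\eta$ is small, this implies $\int_{B_R}G\psi^\rho\ge c\rho^{d-1}$ and $\int_{B_R}|G|\le CR^d$. Since $|\Omega|\le CD^d\rho^{d-1}$, Theorem 2 gives

$$\mathbb E\,\frac1{|\Omega|}\int_\Omega|G(v)|\,dv\ge\Delta,\qquad \Delta=\frac{c}{D^dK^m\log R}.$$

Replace the variable $a$ by $x=a+O^{-1}v$, which lies in $B_{2R}$. It follows that there are fixed points $v\in\Omega$ and $x\in B_{2R}$ such that the functions $f_O(y)=\psi^\rho(O(y-x)+v)$ satisfy

$$\mathbb E\,|Ff_O(x)|\ge2^{-d}\Delta.\tag{14}$$

The expectation is over $O$ and $F$.

Let $Q=\lfloor\rho\rfloor$. Let $\Pi_j$, $1\le j\le Q$, be the rotation through the angle $2\pi j/Q$ in the plane spanned by $(1,0)$ and $(0,v')$. Put $f_j=f_{\Pi_jO}$. Each $\Pi_jO$ is uniformly distributed, so each $f_j$ satisfies (14). We claim that

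$$\sum_{j=1}^Q|\partial^\gamma f_j|\le C.\tag{15}$$

The derivatives of $\psi^\rho$ are bounded, and they are negligible outside $Z=\{|y_1|\le D,\ |y'|\le D\rho/4\}$. If $y+v\in Z$, then $|y_1|\le9D$ and $y'\cdot v'/|v'|\le-D\rho/4$. So the projection of $y$ on the plane of rotation lies in a fixed angle of aperture at most $72/\rho$. For any point $y$, therefore, $\Pi_jy+v\in Z$ holds for a bounded number of $j$. This proves (15).

By (13), (15) and linearity, for every $O$ and all signs $s_j=\pm1$,

$$\mathbb E_F\Big|\sum_js_j\,Ff_j(x)\Big|\le C .$$

If $F$ is deterministic, choose $s_j$ to be the sign of $Ff_j(x)$ and average over $O$. By (14), $Q\Delta\le C$.

If $F$ is random, average over independent signs as well. The Khintchine and Cauchy–Schwarz inequalities give $\mathbb E_s|\sum s_jy_j|\ge cQ^{-1/2}\sum|y_j|$. Hence $Q^{1/2}\Delta\le C$.

Thus $K^m\ge c\rho^\alpha D^{-d}/\log R$, with $\alpha=1$ and $\alpha=1/2$ respectively. The right side tends to infinity, so the definition of $K$ yields $n\ge R^{d+\alpha/m-5d\delta}$. □

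For local formulas there is no linearity, and the hyperplanes may move with the data. We use instead Markov's polynomial inequality, in the way it is used to bound sums of influences in [11].

**Lemma 5.** *There is $\eta>0$ such that, for large $R$ and $1\le k\le R^\delta$, a $k$-local formula with error at most $\eta R^{-r}$ has width $n\ge R^{\kappa_{\rm loc}-5d\delta}$.*

**Proof.** We may assume that $n\le R^{2d}$. Fix a nonzero smooth bump $\beta\ge0$ supported in $B_{1/3}$, whose derivatives of order at most $\lceil r\rceil$ are bounded by 1. For signs $s=(s_a)$ indexed by $\mathbb Z^d\cap B_R$, put $f_s=\sum_as_a\beta(\cdot-a)$.

A value of $f_s$ reveals at most one sign. So each neuron, at a fixed point $x$, is computed by a decision tree of depth at most $k$. Hence $p(s)=Ff_s(x)$ is a multilinear polynomial of degree at most $k$. By (13) it is bounded by $C$ at the vertices of the cube, and therefore on the whole cube.

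Let $\mathbf 1$ be the vector with all signs positive, and let $\mathbf 1^a$ differ from it only at $a$. Put

$$G_a=Ff_{\mathbf 1}-Ff_{\mathbf 1^a},\qquad\text{so that}\quad G_a(x)=2\,\partial_ap(\mathbf 1).$$

Set $s_a=t$ for the indices with $\partial_ap(\mathbf 1)>0$, and $s_a=1$ for the others. Markov's inequality bounds the derivative of the resulting polynomial at $t=1$ by $Ck^2$. The same holds for the negative derivatives. Thus $\sum_a|G_a|\le Ck^2$ on $I_R$.

Let $n_a$ be the number of neurons that, on input $f_{\mathbf 1}$, read a value in the support of $\beta(\cdot-a)$. Then $\sum n_a\le nk$. All other neurons cancel in $G_a$, so $G_a$ has width at most $2n_a$.

By averaging, there is an index $a$ such that $G=G_a(a+\cdot)$ satisfies

$$n_a\le CnkR^{-d},\qquad\int_{B_R}|G|\le Ck^2,\qquad|G-2\beta|\le C\eta\ \text{ on }B_R.\tag{16}$$

Fix a nonzero radial $\phi$ whose Fourier transform is smooth, nonnegative and supported in $1\le|\xi|\le2$. Then $\phi>0$ on $B_{1/3}$. For small $\eta$, (16) gives $\int_{B_R}G\phi\ge c_0>0$.

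Let $\chi\ge0$ be a nonzero smooth radial function supported in the unit ball of $\mathbb R^{d-1}$. Define $\psi$ by

$$\widehat{\psi^\rho}(\xi)=c_\rho\,\hat\phi(\xi)\,\chi(\rho\xi'/\xi_1),$$

where $1/c_\rho$ is the spherical mean of the last factor. Since $c_\rho$ is comparable to $\rho^{d-1}$, the function $\psi$ is admissible. Moreover,

$$\phi(x)=\mathbb E_O\,\psi^\rho(Ox).$$

The mean number of hyperplanes of $G$ aligned with the rotated plate is at most $Cn_a\rho^{1-d}$. Put $K=1+C_1k^2n_a\rho^{1-d}$. The rotations with more than $K$ aligned hyperplanes have probability at most $C/(C_1k^2)$. Since $|\psi|\le C$, they contribute at most $c_0/2$ to $\int_{B_R}G\phi$ if $C_1$ is large.

Apply Theorem 2 to the other rotations. The relation $Ox\in\Omega$ forces $|(Ox)_1|\le16|x|/\rho$ and $x\ne0$, so its probability is at most $C/\rho$ for every $x$. We obtain

$$c_0/2\le CK^m\,\frac{\log R}{\rho}\,k^2+CR^{-M}k^2 .$$

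Thus $K^m\ge c\rho/(k^2\log R)$, which tends to infinity. By (16), $n\ge cR^d\rho^{d-1}K/k^3\ge R^{2d-1+1/m-5d\delta}$. □

We now reach the main result.

**Theorem 3.** *Let $d\ge2$ and $r>0$, and let $\sigma$ be a spline of order $m$. Let $k=k(n)\ge1$ satisfy $k=n^{o(1)}$. Then, as $n\to\infty$,*

$$E_n^{\rm ran}=n^{-\min\left(\frac{r}{d+1/(2m)},\,m\right)+o(1)},\qquad E_n^{\rm lin}=n^{-\min\left(\frac{r}{d+1/m},\,m\right)+o(1)},$$

$$E_{n,k}^{\rm loc}=n^{-\min\left(\frac{r}{2d-1+1/m},\,m\right)+o(1)}.$$

**Proof.** The upper bounds follow from Theorem 1. In the local case we assign one neuron to each term of the sampling formula.

For the lower bounds, let $\kappa$ be the relevant exponent and define $R$ by $R^{\kappa-5d\delta}=2n$. For large $n$, Lemmas 4 and 5 show that the error is at least $\eta R^{-r}$. Since $\delta$ is arbitrary, it is at least $n^{-r/\kappa-o(1)}$.

Finally, on a segment of $I$ of length 1 parallel to the first axis, every network of width $n$ is a polynomial of degree less than $m$ on some interval of length $c/n$. Its distance from the function $cx_1^m\in W^r$ is therefore at least $cn^{-m}$. □

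For sampling formulas we also obtain the whole trade-off between the width and the number of samples in each weight.

**Corollary 1.** *Let $d,r,\sigma$ be as in Theorem 3, and let $1\le k\le n$. Among sampling formulas of width $n$ whose outer weights use at most $k$ values each, the infimum of the errors is*

$$n^{o(1)}\max\big\{n^{-m},\ n^{-r/\kappa_{\rm lin}},\ (nk)^{-r/\kappa_{\rm loc}}\big\},$$

*uniformly in $k$.*

**Proof.** Such a formula is linear, and it can be written as a 1-local formula of width $nk$. Theorem 3 gives the lower bound.

For the upper bound, let $\varepsilon$ be the displayed maximum multiplied by a small positive power of $n$. Theorem 1 provides a formula with error $O(\varepsilon)$, width at most $n/2$ and length at most $nk/2$. Split each outer weight into groups of at most $k$ terms, and use one neuron for each group. This gives at most $n$ neurons. □

**Notes**

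1. The lower bounds impose no restriction on the size of the weights or on the position of the hyperplanes.
2. For $r<m+(d-1)/2$, all three errors in Theorem 3 exceed the trained error $O(n^{-r/d})$ of [15,20] by a power of $n$.
3. The hypothesis $d\ge2$ is essential. In one variable, spline quasi-interpolation is both linear and local, and has error $O(n^{-\min(r,m)})$.

## 5. Multidimensional convergent approximate interpolants

Let $x_1,\dots,x_N$ be distinct points of $I$; in this section the subscripts number the nodes. Let $h=\max_{x\in I}\min_i|x-x_i|$, and let $\omega(f,\cdot)$ be the modulus of continuity of $f$. A function $\sigma$ is *sigmoidal* if it tends to 0 at $-\infty$ and to 1 at $+\infty$.

As in [14], a single parameter $A$ controls the steepness of the neurons. We consider expressions

$$\mathcal A(x,A)=\sum_{j=1}^nc_j\,f(x_{i(j)})\,\sigma\big(A(w_j\cdot x+b_j)\big),\tag{17}$$

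where $c_j,w_j,b_j$ and $i(j)$ do not depend on $f$, $\sigma$ or $A$.

**Theorem 4.** *Let $d\ge2$ and $\delta>0$. For any $N$ distinct nodes in $I$ there is an expression (17) with $n\le CN^{2+\delta}$ such that, for every nondecreasing sigmoidal $\sigma$ and every continuous $f$,*

$$\lim_{A\to\infty}\mathcal A(x_i,A)=f(x_i)\quad(1\le i\le N),\qquad \limsup_{A\to\infty}\|f-\mathcal A(\cdot,A)\|\le C\,\omega(f,h).\tag{18}$$

*Here $C$ depends only on $d$ and $\delta$.*

*Conversely, consider node sets with $N\to\infty$ and $h=O(N^{-1/d})$. If expressions (17) satisfy the inequality in (18) for $\sigma=H$ with a fixed constant, then $n\ge N^{2-o(1)}$. The same holds for $k$-local Heaviside formulas with fixed $k$.*

**Proof.** Choose $J\ge0$ with $2^{-J}$ comparable to $h$, and let $y_\nu$ be a node nearest to $2^{-J}\nu$. Put

$$\tilde f=\sum_\nu\varphi_{J,\nu}\,\big(f(y_\nu)-f(x_1)\big).$$

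Then $\|f-f(x_1)-\tilde f\|\le C\omega(f,h)$, and $\tilde f$ belongs to $Ch^{-1}\omega(f,h)\,W^1$. Each value of $\tilde f$ involves a bounded number of data values.

Apply to $\tilde f$ the sampling formula of Theorem 1, with $\sigma=H$, $r=m=1$ and $\varepsilon=ch$, using $S(t)=H(t)-H(t-1)$. Add the constant neuron $f(x_1)H(1)$. The result is a formula $F$ in the data values, with

$$\|f-Ff\|\le C\omega(f,h).$$

Since $h\ge cN^{-1/d}$, its length is at most $Ch^{-2d-\delta}\le CN^{2+\delta}$.

Apart from the constant, $Ff$ is a finite sum of pieces (2). They approximate smooth functions on a neighborhood of $I$, and the sum of their errors is at most $C\omega(f,h)$. In each piece, all inner vectors have the same component $\mu$ along one coordinate axis. Translate each piece slightly along that axis, independently of $f$, so that no node lies on any of its hyperplanes. The estimate is preserved.

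Now replace $H(t)$ by $\sigma(At)$, and call the result $F_Af$. We have

$$\sigma(At)=\int_0^1\mathbf 1[\sigma(At)>p]\,dp .$$

By monotonicity, the integrand is $H(t-s_p/A)$ or its left-continuous version, for a real number $s_p$. So each piece is replaced by an average of its translates by $s_p/(A\mu)$ along its axis, or of their one-sided limits. The pieces are bounded and the translations tend to zero. Hence

$$\limsup_{A\to\infty}\|f-F_Af\|\le C\omega(f,h),\qquad F_Af(x_i)\to Ff(x_i).$$

It remains to correct the residuals $e_i=f(x_i)-Ff(x_i)$, which satisfy $|e_i|\le C\omega(f,h)$. We use the projection device of [14]. Choose $w$ such that the numbers $w\cdot x_i$ are distinct, and let $\varrho>0$ be less than half their least gap. Define

$$\mathcal A(x,A)=F_Af(x)+\sum_{i=1}^Ne_i\Big[\sigma\big(A(w\cdot(x-x_i)+\varrho)\big)-\sigma\big(A(w\cdot(x-x_i)-\varrho)\big)\Big].$$

The brackets are increments of $\sigma$ over disjoint intervals, so they are nonnegative and their sum is at most 1. As $A\to\infty$, the $i$th bracket tends to 1 at $x_i$ and to 0 at the other nodes. This proves (18). Expanding the residuals in the data adds at most $2N^2$ neurons, and gives the form (17).

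For the converse, take $\sigma=H$. Then (17) does not depend on $A>0$ and is a 1-local formula. Its error on $W^1$ is $O(N^{-1/d})$. Theorem 3 with $r=m=1$ gives $n^{-1/(2d)-o(1)}\le CN^{-1/d}$, that is, $n\ge N^{2-o(1)}$. The argument is the same for any fixed $k$. □

## 6. Conclusions

For spline activation functions in two or more variables, we have found the exponents of uniform approximation on Hölder classes for random, linear and local formulas. Training gives $\kappa=d$ in its known range of smoothness. Linear formulas add $1/m$ to this value, and randomization removes exactly half of that addition. Deterministic rules that compute each neuron from few samples add $d-1+1/m$, even if they are nonlinear and adaptive.

Ai-nets have a convergent multidimensional counterpart, valid for all nondecreasing sigmoidal functions and all node sets. For well-distributed nodes, a local formula of this generality with a Jackson estimate needs $N^{2+o(1)}$ neurons.

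We have not determined the factors $n^{o(1)}$, or the exponent for nonlinear local rules when $k$ is a fixed power of $n$. Our lower bounds do not cover smooth activation functions, or a fixed hidden layer whose outer weights depend nonlinearly on all the data.
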